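# When the Actor Has a Shadow: A Short Convergence Proof for Self-Validating Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected actor–critic can be analyzed without differential equations or mixing rates. We give a short, self-contained proof of the convergence theorem for self-validating policy optimization (SVPO), an average-cost actor–critic for unbounded state spaces. The proof introduces a *shadow actor*, which takes averaged projected steps and is pulled toward the true actor. Three one-step inequalities then show that the critic residual and the projected actor residual vanish almost surely. One geometric series supplies all the Markov-chain theory that is needed. We cover both the exact Gibbs and the practical implementation under the original hypotheses. The only probabilistic limit theorem we cite is the convergence of $L^2$-bounded martingales.

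## 1 Introduction

The convergence of SVPO needs less machinery than its first proof uses. The algorithm is due to Anonymous (2026), which we call *the source*. Its main result, Theorem 3, states that the critic reaches equilibrium and the actor reaches projected stationarity almost surely. The state space is unbounded, the sampling law depends on both iterates, and the parameters are projected onto general compact convex sets.

The source proceeds in layers. A graded certificate gives drift, Foster–Lyapunov theory gives geometric mixing, and mixing gives Poisson solutions. A two-timescale ODE theorem then relates the iterates to a projected gradient flow, and an invariance principle gives stationarity. We ask whether the conclusion can be read directly from the recursion.

The main obstacle is the actor projection, which prevents us from subtracting the accumulated noise from the iterate. We instead run a second, averaged projected recursion alongside the actor and pull it toward the actor at every step. Nonexpansiveness makes the two sequences merge. Critic tracking and descent of the objective are then proved along the second sequence.

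The proof makes three simplifications.

1. **Drift from one tail estimate.** Splitting the actions into two sets gives drift at every required order, without the graded certificate (Lemma 1).
2. **Averaging from one series.** A Neumann series gives the invariant law, the Poisson solution, and their Lipschitz dependence on the policy (Lemma 2).
3. **Convergence from three inequalities.** The shadow actor replaces both the two-timescale theorem and the invariance principle (Theorem 1).

No result of the source is used without proof.

## 2 Preliminaries and Problem Formulation

### 2.1 Model and Policies

Consider a Markov decision process on Polish spaces with kernel $\mathsf P(dx'\mid x,a)$, cost $c$, Lyapunov function $L\ge1$, and base probability measure $\nu$ on actions. For a task feature vector $\psi_K$ and a feature $\phi_H\ge0$, the critic is

$$\widehat Q_\theta=\langle\theta_{\rm task},\psi_K\rangle+\eta(\theta_H)\phi_H,\qquad \eta(\theta_H)=\log(1+e^{\theta_H})+\epsilon_0,\quad \epsilon_0>0.$$

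For $p=(u,\theta)\in U\times\Theta$ and temperature $\tau>0$, the practical policy is

$$\pi_p(da\mid x)\propto\exp\big(-[w_u(x,a)+\eta(\theta_H)\phi_H(x,a)]/\tau\big)\,\nu(da).$$

We write $\mathsf P_p$ for its state kernel and $\omega=(\rho,\theta)$ for the critic together with its average-cost estimate.

### 2.2 The SVPO Recursion

A transition is a tuple $o=(x,a,x',a')$. The update fields are

$$H_c(o;\omega)=\begin{pmatrix}c(x,a)-\rho\\ \big[c(x,a)-\rho+\widehat Q_\theta(x',a')-\widehat Q_\theta(x,a)\big]\nabla_\theta\widehat Q_\theta(x,a)\end{pmatrix},$$

$$H_a(o;p)=\Big[\widehat Q_\theta(x,a)+\tau\log\frac{d\pi_p}{d\nu}(a\mid x)\Big]\nabla_u\log\frac{d\pi_p}{d\nu}(a\mid x).$$

At time $t$, SVPO draws $a_t\sim\pi_{p_t}(\cdot\mid x_t)$, then $x_{t+1}\sim\mathsf P(\cdot\mid x_t,a_t)$, then $\tilde a_{t+1}\sim\pi_{p_t}(\cdot\mid x_{t+1})$. With $O_t=(x_t,a_t,x_{t+1},\tilde a_{t+1})$, it sets

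$$\omega_{t+1}=\Gamma\big[\omega_t+\beta_tH_c(O_t;\omega_t)\big],\qquad u_{t+1}=\Gamma_U\big[u_t-\alpha_tH_a(O_t;p_t)\big].$$

Here $\Gamma$ and $\Gamma_U$ are the Euclidean projections onto $\mathbb R\times\Theta$ and $U$. Let $\mathcal F_t$ be the history just before $a_t$ is drawn.

The exact Gibbs implementation uses $\langle\theta_{\rm task},\psi_K\rangle$ in place of $w_u$ and has no actor. We treat it simultaneously by taking $U$ to be a point and $H_a=0$.

Let $\bar h_c(u,\omega)$ and $\bar h_a(u,\theta)$ be the means of the fields over a stationary transition under $\pi_p$. Lemmas 2 and 3 show that they are well defined. The recursion becomes

$$\omega_{t+1}=\Gamma\big[\omega_t+\beta_t\bar h_c(u_t,\omega_t)+e^c_t\big],\qquad u_{t+1}=\Gamma_U\big[u_t-\alpha_t\bar h_a(u_t,\theta_t)-e^a_t\big],\tag{1}$$

where $e^c_t=\beta_t(H_c-\bar h_c)$ and $e^a_t=\alpha_t(H_a-\bar h_a)$, evaluated at time $t$.

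## 3 Proof Design

### 3.1 Negligible Errors

One class of sequences will contain every stochastic error in the proof.

**Definition 1 (Gradual and negligible sequences).** An adapted sequence $(g_t)$ is *gradual* if, almost surely, it is bounded and $\sum_t|g_{t+1}-g_t|^2<\infty$. A random sequence $(n_t)$ is *negligible* if $\sum_tg_tn_t$ converges almost surely for every real gradual $(g_t)$.

Maps that are Lipschitz on bounded sets, including products, preserve gradual sequences. Hence negligible sequences are closed under addition and under multiplication by gradual sequences or finite random constants. They have convergent sums, and they include all almost surely absolutely summable sequences. The symbol $n_t$ denotes a negligible sequence that may change from line to line.

### 3.2 The Shadow Actor

Starting from $v_0=u_0$, define

$$d_t=u_t-v_t,\qquad G_t=\bar h_a(u_t,\theta_t)-d_t,\qquad v_{t+1}=\Gamma_U[v_t-\alpha_tG_t].\tag{2}$$

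The shadow $v_t$ exists only in the analysis. It uses the same mean field as the actor, so that field cancels when the two updates are subtracted. Its own step contains no sampling error, so the deterministic descent inequality for projected gradients applies to it.

## 4 Stability and Convergence Guarantees

**Assumptions.** All statements are made under the source's hypotheses, restated in Appendix A. As in the source, we fix a working grade $m\ge2$ with $2m\le\widetilde m$. Put $V=L^m$. Proofs are in Appendices B and C.

### 4.1 Drift and Averaging

**Lemma 1 (Uniform drift).** *For each $1\le j\le\widetilde m$, there are $\lambda_0\in(0,1)$ and $C,b,R<\infty$ such that, for all $p$,*

$$\mathsf PL^j(x,a)\le CL^j(x),\qquad \mathsf P_pL^j\le\lambda_0L^j+b\,\mathbb I_{\{L\le R\}}.$$

*In particular, $\sup_t\mathsf E\,V(x_t)^2<\infty$ along the SVPO path.*

A family of functions $f_p$ has *size* $M$ if, pointwise, $|f_p|\le CM$ and $|f_p-f_{p'}|\le CM|p-p'|$. Sizes multiply under products. A family $f_p(o)$ is *regular* if it has size $V(x)+V(x')$.

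**Lemma 2 (Averaging).** *Each $\mathsf P_p$ has a unique invariant law $\mu_p$. The stationary mean $\bar f_p$ of a regular family is Lipschitz in $p$. If $(p_t)$ is gradual, then $\gamma_t(f_{p_t}(O_t)-\bar f_{p_t})$ is negligible for $\gamma=\alpha$ and for $\gamma=\beta$.*

### 4.2 Convergence of SVPO

**Lemma 3 (SVPO noise).** *The fields $\bar h_c,\bar h_a$ are Lipschitz on bounded sets, and $(u_t,\omega_t)$ is gradual. The errors $e^c_t,e^a_t$ are negligible and almost surely square summable.*

We measure critic error by the energy introduced in the source. With $\kappa$ from Assumption 7, it is

$$\mathcal E(\omega,\omega')=\frac\kappa2(\rho-\rho')^2+\frac12|\theta_{\rm task}-\theta'_{\rm task}|^2+\int_{\theta'_H}^{\theta_H}\frac{\eta(r)-\eta(\theta'_H)}{\eta'(r)}\,dr.$$

**Lemma 4 (Critic energy).** *The function $\mathcal E$ is smooth and is comparable to $|\omega-\omega'|^2$ on $\mathbb R\times\Theta$. For $\omega'\in\mathbb R\times\Theta$ and any $\omega$, we have $\mathcal E(\Gamma\omega,\omega')\le\mathcal E(\omega,\omega')$. The critic equilibrium $\omega^*(u)=(\rho^*(u),\theta^*(u))$ is unique and Lipschitz in $u$. There is a deterministic $\lambda>0$ such that*

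$$\langle\nabla_1\mathcal E(\omega,\omega^*(u)),\bar h_c(u,\omega)\rangle\le-2\lambda\,\mathcal E(\omega,\omega^*(u))\qquad(u\in U,\ \omega\in\mathbb R\times\Theta).\tag{3}$$

**Theorem 1 (SVPO convergence; Theorem 3 of the source).** *For both implementations, almost surely,*

$$|\bar h_c(u_t,\omega_t)|\to0.$$

*Suppose in addition that practical SVPO satisfies $\bar h_a(u,\theta^*(u))=\nabla F(u)$ for a continuously differentiable $F$ on $U$. Then, almost surely,*

$$\big|u_t-\Gamma_U[u_t-\bar h_a(u_t,\theta_t)]\big|\to0.$$

*When the projection is inactive at the limit points of $(u_t)$, also $|\nabla F(u_t)|\to0$ almost surely.*

## 5 Comparison with the Original Proof

| Step | Source | This paper |
|---|---|---|
| Drift | Exponential certificate, graded moments, binomial expansion | One split of the action set |
| Invariant law, Poisson equation | Geometric ergodicity theorem, uniform mixing, perturbation identities | One Neumann series |
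| Markov noise | State and state–action kernels, two weights | State kernel, one weight |
| Critic tracking | Two-timescale ODE theorem | Inequalities (9) and (10) |
| Actor stationarity | Projected flow, invariance principle | Inequality (11) and summation |

The last row also removes a difficulty. The standard theorems that pass from a gradient flow to its noisy discretization assume that the critical values of $F$ have empty interior (Benaïm, 1999; Davis et al., 2020). This Sard-type condition is not among the source's hypotheses, and our argument does not need it.

We do not reprove the source's geometric mixing bounds, because the convergence proof no longer uses them.

## 6 Related Work

The source contains the only earlier proof of Theorem 1 that we know. We retain its critic energy, its estimates for the update fields, and its way of bounding $\rho_t$. The TD positivity argument is due to Tsitsiklis & Van Roy (1999), and the small-perturbation condition follows Melo et al. (2008).

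In **Markov-chain theory**, the residual-kernel representation of invariant laws is classical (Nummelin, 1984; Hervé & Ledoux, 2023). Vega-Amaya (2003) uses the residual kernel as a contraction in average-cost problems. Shifting the Lyapunov weight to obtain a one-step contraction follows Hairer & Mattingly (2011), and Carè et al. (2019) treat Lipschitz dependence of Poisson solutions. The martingale and telescoping decomposition in Lemma 2 is that of Benveniste et al. (1990).

For **two-timescale recursions**, the source uses the ODE method (Borkar, 2008). Vidyasagar (2026) gives a martingale proof with a composite Lyapunov function, for unprojected systems that are globally exponentially stable. Singh et al. (2026) treat projected recursions with finite-state Markov noise and polyhedral constraints, using block-restarted averaged recursions and the Skorokhod map. Neither setting contains Theorem 1.

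In **stochastic optimization**, the closest relatives of the shadow are virtual iterates (Mania et al., 2017) and proximal points (Davis & Drusvyatskiy, 2019). Gao et al. (2025) explain why additive virtual iterates break down under constraints. Proximal points have been used with two timescales (Hong et al., 2023) and with dependent data (Alacaoglu & Lyu, 2023). Our shadow can be viewed as taking one approximate gradient step toward a proximal point per iteration. The last step of our proof adapts the crossing argument of Bertsekas & Tsitsiklis (2000).

## 7 Conclusion

The convergence of SVPO follows from a tail estimate, a Neumann series, and three one-step inequalities. The shadow actor separates the sampling noise from the descent argument. This allows general convex constraints and the source's full range of step sizes to be handled in discrete time.

## AI Use Statement

This paper and its proofs were written by an AI system. The proofs have not been machine-verified.

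## Reproducibility Statement

The hypotheses are in Appendix A, and complete proofs are in Appendices B and C. There are no experiments.

## A Technical Assumptions

We keep the source's numbering and list only what we use. Its irreducibility and aperiodicity hypothesis (Assumption 4), its petiteness clauses, and its KL bound on the reference policy are not needed.

### A.1 Conditions on the System

Put $s(x,a)=\phi_H(x,a)-\min_{a'}\phi_H(x,a')$.

**Assumption 1 (Dissipativity).** There are a policy $\Pi$, a function $\mathcal D\ge0$, a set $\mathcal C$, and constants $c_0\in(0,1)$ and $b_0,b_1\ge0$ with

$$\mathsf PL-L\le\phi_H-\mathcal D+b_1\mathbb I_{\mathcal C},\qquad \int\phi_H\,d\Pi-\mathcal D\le-c_0L+b_0\mathbb I_{\mathcal C}.$$

**Assumption 2 (Higher moments).** For $1\le j\le\widetilde m$ and $\varepsilon>0$, the function $\mathsf PL^j$ is bounded on some sublevel set of $L$ and is at most $(1+\varepsilon)(\mathsf PL)^j$ outside it, uniformly in $a$. Thus $\mathsf PL^j\le(1+\varepsilon)(\mathsf PL)^j+C_\varepsilon$ everywhere.

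**Assumption 3 (Coverage).** The minimum defining $s$ is attained and measurable, and $\inf_x\nu\{a:s(x,a)\le\xi_0\}>0$ for some $\xi_0<\infty$.

### A.2 Conditions on Learning

**Assumption 5 (Growth).** For some $0<q<k$, we have $|c|+|\psi_K|+|w_u|\le CL^{q/k}$ and $\phi_H\le CL$. The features $\xi=(\psi_K,\phi_H)$ are linearly independent under each stationary state–action law.

The theorem is stated with the critic's additive constant fixed. Accordingly, no nonzero combination of the features is almost surely constant under these laws. Appendix C.4 covers the alternative convention, in which the constant is retained and matched.

**Assumption 6 (Steps and projections).** The steps are positive and eventually nonincreasing, with

$$\sum\alpha_t=\sum\beta_t=\infty,\qquad\sum(\alpha_t^2+\beta_t^2)<\infty,\qquad\alpha_t/\beta_t\to0.$$

The sets $U$ and $\Theta=\Theta_{\rm task}\times\Theta_H$ are compact and convex. For each $u$, the field $\bar h_c(u,\cdot)$ has a zero $\omega^*(u)\in\mathbb R\times\Theta$. As in the source's Appendix C.3, $p_0\in U\times\Theta$ and $\mathsf E[|\rho_0|^{2m}+L^{2m}(x_0)]<\infty$.

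**Assumption 7 (Policy regularity).** The function $w_u$ is $C^2$ in $u$, with first and second derivatives bounded by $CL^{q/k}$, and

$$\sup_x\|\pi_p(\cdot\mid x)-\pi_{p'}(\cdot\mid x)\|_{\rm TV}\le C|p-p'|.\tag{4}$$

This is the source's weighted condition, since its weight does not depend on the action.

The assumption also includes the TD condition of the source's Appendix C.11. Let $\mathsf E_p$ average over a stationary transition, write $\xi'=\xi(x',a')$, and set

$$y=\begin{pmatrix}\rho\\\theta_{\rm task}\\\eta(\theta_H)\end{pmatrix},\qquad\mathbf b_p=\begin{pmatrix}\mathsf E_pc\\\mathsf E_p[c\xi]\end{pmatrix},\qquad\mathbf A_p=\begin{pmatrix}1&0\\\mathsf E_p\xi&\mathsf E_p[\xi(\xi-\xi')^\top]\end{pmatrix}.$$

Let $W=\operatorname{diag}(\kappa,I)\succ0$ and $\lambda_{\rm TD}>0$ satisfy

$$z^\top W\mathbf A_pz\ge\lambda_{\rm TD}|z|^2\quad\text{for all }z,p.\tag{5}$$

Appendix C.2 shows that such constants exist. The condition is that, for some $c_{\rm TD}<\lambda_{\rm TD}$ and all admissible parameters,

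$$\big|W[\mathbf b_p-\mathbf b_{p^*}-(\mathbf A_p-\mathbf A_{p^*})y^*]\big|\le c_{\rm TD}|y-y^*|,\tag{6}$$

where $p^*$ and $y^*$ correspond to $(u,\omega^*(u))$.

**Assumption 8 (Minorization).** The kernels have a common one-step minorization on a set $K$ containing the common drift set for $V$. Lemma 1 shows that common drift sets exist. After integrating out the actions, this gives $\lambda_0\in(0,1)$, $b<\infty$, and a nonzero measure $\varsigma$ such that, for all $p$,

$$\mathsf P_pV\le\lambda_0V+b\,\mathbb I_K,\qquad\mathsf P_p(x,\cdot)\ge\mathbb I_K(x)\,\varsigma(\cdot).\tag{7}$$

## B Proofs of the Drift and Averaging Results

### B.1 Proof of Lemma 1

*Proof.* Since $\min_a\phi_H\le\int\phi_H\,d\Pi$, Assumption 1 gives

$$\mathsf PL\le(1-c_0)L+s+b_0+b_1.$$

As $s\le\phi_H\le CL$, we obtain $\mathsf PL\le CL$. Assumption 2 then gives $\mathsf PL^j\le CL^j$.

Call an action *bad* at $x$ if $s(x,a)>c_0L(x)/4$. When $L(x)$ is large, all other actions satisfy $\mathsf PL\le(1-c_0/2)L$. Replacing $\phi_H$ by $s$ does not change $\pi_p$. Restricting its normalizing integral to $\{s\le\xi_0\}$ therefore gives

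$$\pi_p(\text{bad}\mid x)\le C\exp\Big(CL(x)^{q/k}-\frac{\epsilon_0c_0}{4\tau}L(x)\Big).$$

This tends to zero as $L(x)\to\infty$, uniformly in $p$. For large $L(x)$, Assumption 2 yields

$$\frac{\mathsf P_pL^j(x)}{L^j(x)}\le(1+\varepsilon)(1-c_0/2)^j+\frac{C_\varepsilon}{L^j(x)}+C\,\pi_p(\text{bad}\mid x).$$

For small $\varepsilon$, the right side is at most some $\lambda_0<1$ outside a set $\{L\le R\}$. On that set, $\mathsf P_pL^j\le CR^j$. This proves the drift bound.

Taking $j=2m$ gives $\mathsf EV(x_{t+1})^2\le\lambda_0\mathsf EV(x_t)^2+b$, which proves the last claim. □

### B.2 Proof of Lemma 2

*Proof.* **The series.** With the constants in (7), put $B=b/\varsigma(1)$ and define the nonnegative kernel $R_p=\mathsf P_p-\mathbb I_K\otimes\varsigma$. Since $V\ge1$,

$$R_p(V+B)\le\lambda_0V+B\le\frac{\lambda_0+B}{1+B}\,(V+B).$$

Thus $R_p$ is a contraction, uniformly in $p$, for the norm $\sup|f|/(V+B)$. The operators

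$$N_p=\sum_{i\ge0}R_p^i=(I-R_p)^{-1}$$

are therefore uniformly bounded. By (4) and $\mathsf PV\le CV$, the map $p\mapsto\mathsf P_p$ is Lipschitz in operator norm. So is $p\mapsto N_p$, because $N_p-N_{p'}=N_p(\mathsf P_p-\mathsf P_{p'})N_{p'}$.

**The invariant law.** The set $K$ is nonempty, since otherwise $1\le\mathsf P_p^iV\le\lambda_0^iV$ for all $i$. Hence (7) gives $\varsigma(V)<\infty$.

From $(I-R_p)1=\varsigma(1)\mathbb I_K$ we get $\varsigma N_p\mathbb I_K=1$, so

$$\varsigma N_p\mathsf P_p=\varsigma N_pR_p+\varsigma=\varsigma N_p.$$

Thus $\mu_p=\varsigma N_p/(\varsigma N_p1)$ is invariant. Its denominator is at least $\varsigma(1)$, so $\mu_p$ is Lipschitz in $p$ in the dual norm.

Any invariant law $\mu$ satisfies $\mu=\mu R_p+\mu(K)\varsigma$. We have $R_p^i1\le1$ and $R_p^i1\to0$ pointwise, so iteration gives $\mu=\mu(K)\varsigma N_p$. Hence $\mu=\mu_p$.

**The Poisson equation.** Let $f_p$ be regular, and let $\tilde f_p(x)$ be its mean over a transition from $x$ under $\pi_p$. By (4) and $\mathsf PV\le CV$, the family $\tilde f_p$ has size $V$. Hence $\bar f_p=\mu_p\tilde f_p$ is Lipschitz, and $\hat f_p=N_p(\tilde f_p-\bar f_p)$ has size $V$. The formula for $\mu_p$ gives $\varsigma\hat f_p=0$, so

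$$\hat f_p-\mathsf P_p\hat f_p=(I-R_p)\hat f_p=\tilde f_p-\bar f_p.$$

**The noise.** It follows that

$$f_{p_t}(O_t)-\bar f_{p_t}=M_t+\hat f_{p_t}(x_t)-\hat f_{p_t}(x_{t+1}),$$

where $M_t$ is $\mathcal F_{t+1}$-measurable and $\mathsf E[M_t\mid\mathcal F_t]=0$. Lemma 1 gives $\sup_t\mathsf E|M_t|^2<\infty$.

Let $(g_t)$ be gradual. For each integer $\ell$, the partial sums of $\sum_t\gamma_tg_t\mathbb I_{\{|g_t|\le\ell\}}M_t$ form an $L^2$-bounded martingale, so they converge almost surely. Since $(g_t)$ is almost surely bounded, $\sum_t\gamma_tg_tM_t$ converges almost surely.

For the remaining terms, observe that

$$\sum_t|\gamma_{t+1}-\gamma_t|V(x_{t+1})\qquad\text{and}\qquad\sum_t\gamma_t^2V(x_{t+1})^2$$

have finite expectations and so are almost surely finite. Now sum by parts. The boundary term $\gamma_tg_t\hat f_{p_t}(x_{t+1})$ tends to zero. With a path-dependent $C$, the interior terms satisfy

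$$\big|(\gamma_{t+1}g_{t+1}\hat f_{p_{t+1}}-\gamma_tg_t\hat f_{p_t})(x_{t+1})\big|\le C\big(|\gamma_{t+1}-\gamma_t|+\gamma_t|g_{t+1}-g_t|+\gamma_t|p_{t+1}-p_t|\big)V(x_{t+1}).$$

They are summable by Cauchy–Schwarz, because $(g_t)$ and $(p_t)$ are gradual. □

## C Convergence Proofs

We use one fact about real sequences. Suppose $0\le\gamma_t\to0$, $\sum\gamma_t=\infty$, and $\sum n_t$ converges. Then

$$z_{t+1}\le(1-\gamma_t)z_t+\gamma_tr_t+n_t\quad\Longrightarrow\quad\limsup z_t\le\limsup r_t.\tag{8}$$

To see this, take $M>\limsup r_t$ and put $z'_t=z_t+\sum_{j\ge t}n_j-M$. For large $t$ we have $z'_{t+1}\le(1-\gamma_t)z'_t$, so $\limsup z'_t\le0$.

### C.1 Proof of Lemma 3

*Proof.* The families $\widehat Q_\theta$, $\nabla_\theta\widehat Q_\theta$, and $w_u+\eta(\theta_H)\phi_H$ have size $L(x)$. So does $\log(d\pi_p/d\nu)$, because $h\mapsto\log\int e^h\,d\nu$ is 1-Lipschitz in the supremum norm. By Assumption 7, so does the score

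$$\nabla_u\log\frac{d\pi_p}{d\nu}=-\frac1\tau\Big(\nabla_uw_u-\int\nabla_uw_u\,d\pi_p\Big).$$

Since $m\ge2$, the field $H_a$ is regular, and $H_c$ is affine in $\rho$ with regular coefficients. Lemma 2 gives the Lipschitz claim. The same estimates give

$$|H_c|+|H_a|\le C\big(\rho^2+V(x)+V(x')\big).$$

Once $\beta_t\le1$, Minkowski's inequality yields

$$\|\rho_{t+1}\|_4\le(1-\beta_t)\|\rho_t\|_4+\beta_t\|c(x_t,a_t)\|_4.$$

By Lemma 1, the fourth moments of $\rho_t$ are bounded, and hence so are the second moments of both sampled fields. Therefore $\beta_tH_c$ and $\alpha_tH_a$ are almost surely square summable. Projections are nonexpansive, so the increments of $(u_t,\omega_t)$ are square summable too. In particular, $(p_t)$ is gradual.

Lemma 2 with $f=c$ now gives $\rho_{t+1}=(1-\beta_t)\rho_t+\beta_t\bar c_{p_t}+n_t$, where $\bar c_p$ is bounded. Applying (8) to $\pm\rho_t$ shows that $(\rho_t)$ is almost surely bounded, hence gradual.

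Apply Lemma 2 to $H_a$ and to the two coefficients of $H_c$. Multiplication by $\rho_t$ preserves negligibility, so both errors are negligible. They are square summable because the mean fields are bounded along the path. □

### C.2 Proof of Lemma 4

*Proof.* We first check that constants satisfying (5) exist. By stationarity,

$$z^\top\mathsf E_p[\xi(\xi-\xi')^\top]z=\tfrac12\mathsf E_p\big[(z^\top\xi-z^\top\xi')^2\big].$$

If this vanishes, conditioning the stationary state–action law on any non-null event $\{z^\top\xi\le r\}$ gives another invariant law. That law is unique by Lemma 2, so $z^\top\xi$ is almost surely constant and $z=0$. The matrix $\mathbf A_p$ is continuous in $p$, again by Lemma 2. By compactness, its lower-right block is uniformly positive definite and its lower-left block is bounded. Young's inequality gives (5) for large $\kappa$.

The energy is smooth because $\eta$ is smooth and $\eta'>0$. It is comparable to squared distance because $\eta'$ is bounded above and away from zero on $\Theta_H$. The projection $\Gamma$ acts separately on the three blocks. It fixes $\rho$, does not increase the task distance, and moves $\theta_H$ toward $\theta'_H$ without passing it. Hence it does not increase $\mathcal E$.

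The definitions give

$$\bar h_c(u,\omega)=\operatorname{diag}(1,I,\eta'(\theta_H))\,(\mathbf b_p-\mathbf A_py),$$

so $\mathbf b_{p^*}=\mathbf A_{p^*}y^*$. The factor $\eta'$ cancels against $\nabla_1\mathcal E$, and (5) and (6) yield

$$\langle\nabla_1\mathcal E(\omega,\omega^*(u)),\bar h_c(u,\omega)\rangle=(y-y^*)^\top W(\mathbf b_p-\mathbf A_py)\le-(\lambda_{\rm TD}-c_{\rm TD})|y-y^*|^2.$$

This proves (3) and uniqueness.

The equilibria form a bounded set, since $\rho^*(u)=\bar c_{p^*}$. At $\omega=\omega^*(u')$, Lemma 3 therefore gives

$$|\bar h_c(u,\omega)|=|\bar h_c(u,\omega)-\bar h_c(u',\omega)|\le C|u-u'|.$$

Then (3) implies $|\omega-\omega^*(u)|^2\le C|\omega-\omega^*(u)|\,|u-u'|$, which is the Lipschitz claim. □

### C.3 Proof of Theorem 1

*Proof.* All statements below hold almost surely. Constants other than $\lambda$ may depend on the path. With the shadow (2), put

$$\delta_t=v_{t+1}-v_t,\qquad D_t=|d_t|^2,\qquad E_t=\mathcal E(\omega_t,\omega^*(v_t)).$$

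Since $G_t$ is bounded, $|\delta_t|\le C\alpha_t$. Hence $v_t$, $d_t$, and $\nabla_1\mathcal E(\omega_t,\omega^*(v_t))$ are gradual.

**Step 1: the actor meets its shadow.** By (1), (2), and nonexpansiveness, $|d_{t+1}|\le|(1-\alpha_t)d_t-e^a_t|$. Squaring and using Lemma 3 gives

$$D_{t+1}\le(1-2\alpha_t)D_t+n_t.\tag{9}$$

By (8), $D_t\to0$.

**Step 2: the critic tracks the shadow's equilibrium.** Lemma 4 lets us drop the projection:

$$E_{t+1}\le\mathcal E\big(\omega_t+\beta_t\bar h_c(u_t,\omega_t)+e^c_t,\ \omega^*(v_{t+1})\big).$$

Expand the right side around $(\omega_t,\omega^*(v_t))$. All points stay in a bounded set and the displacements are square summable, so the Taylor remainders are summable. The term linear in $e^c_t$ is negligible. The gradient of $\mathcal E$ vanishes on the diagonal, so its norm at the base point is at most $C\sqrt{E_t}$. Finally, replacing $\bar h_c(u_t,\omega_t)$ by $\bar h_c(v_t,\omega_t)$ changes it by at most $C|d_t|$. Thus (3) gives

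$$E_{t+1}\le(1-2\lambda\beta_t)E_t+C\sqrt{E_t}\,\big(\beta_t|d_t|+|\delta_t|\big)+n_t.$$

By Young's inequality, for some $C_1\ge1$,

$$E_{t+1}\le(1-\lambda\beta_t)E_t+C_1\lambda\beta_tD_t+C_1\frac{|\delta_t|^2}{\beta_t}+n_t.\tag{10}$$

We know that $D_t\to0$ and $|\delta_t|/\beta_t\to0$, so (8) gives $E_t\to0$. Therefore $\omega_t-\omega^*(u_t)\to0$ and $\bar h_c(u_t,\omega_t)\to0$.

This proves the first assertion. It includes the exact implementation, where $d_t=\delta_t=0$.

**Step 3: the shadow descends.** Assume now that $\bar h_a(u,\theta^*(u))=\nabla F(u)$. By Lemmas 3 and 4, $\nabla F$ is Lipschitz and

$$|G_t-\nabla F(v_t)|^2\le C(D_t+E_t)\to0.$$

The projection in (2) gives $\langle G_t,\delta_t\rangle\le-|\delta_t|^2/\alpha_t$. Taylor's and Young's inequalities now give, for some $C_2>0$,

$$F(v_{t+1})\le F(v_t)-\frac{|\delta_t|^2}{2\alpha_t}+C_2\alpha_t(D_t+E_t)+n_t.\tag{11}$$

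We combine (9) and (10) to cancel the term $\alpha_t(D_t+E_t)$. For large $t$, define the deterministic weights

$$\sigma_t=\sum_{j\ge t}\alpha_j\prod_{i=t}^{j-1}(1-\lambda\beta_i),\qquad\text{so that}\qquad\sigma_t=\alpha_t+(1-\lambda\beta_t)\sigma_{t+1}.$$

With $\lambda\beta_j$ in place of $\alpha_j$, the sum would telescope to at most one. Hence

$$0\le\sigma_t\le\lambda^{-1}\sup_{j\ge t}\alpha_j/\beta_j\to0.$$

The recursion gives $|\sigma_{t+1}-\sigma_t|\le C\beta_t$, so $(\sigma_t)$ is gradual.

Multiply (10) by $\sigma_{t+1}$ and (9) by $2-\sigma_{t+1}$. Once $\sigma_{t+1}\le1$, the recursion for $\sigma_t$ gives

$$\begin{aligned}\sigma_{t+1}E_{t+1}&\le(\sigma_t-\alpha_t)E_t+C_1\lambda\beta_t\sigma_{t+1}D_t+C_1|\delta_t|^2/\beta_t+n_t,\\(2-\sigma_{t+1})D_{t+1}&\le(2-\sigma_t-\alpha_t)D_t-\lambda\beta_t\sigma_{t+1}D_t+n_t.\end{aligned}$$

Therefore $\Phi_t=F(v_t)+C_2\big[\sigma_tE_t+C_1(2-\sigma_t)D_t\big]$ satisfies

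$$\Phi_{t+1}\le\Phi_t-\Big(\frac12-C_1C_2\frac{\alpha_t}{\beta_t}\Big)\frac{|\delta_t|^2}{\alpha_t}+n_t.$$

The sequence $\Phi_t$ is bounded below and $\alpha_t/\beta_t\to0$. Summing gives

$$\sum_t|\delta_t|^2/\alpha_t<\infty.\tag{12}$$

**Step 4: the residual vanishes.** The function $\operatorname{res}(v)=|v-\Gamma_U[v-\nabla F(v)]|$ is Lipschitz on $U$. By (2), the vector $-\alpha_tG_t-\delta_t$ lies in the normal cone of $U$ at $v_{t+1}$. Dividing it by $\alpha_t$ shows that

$$v_{t+1}=\Gamma_U[v_{t+1}-G_t-\delta_t/\alpha_t].$$

Nonexpansiveness gives $\operatorname{res}(v_{t+1})\le|\delta_t|/\alpha_t+|G_t-\nabla F(v_{t+1})|$. Since $\delta_t\to0$,

$$\operatorname{res}(v_t)\le|\delta_t|/\alpha_t+o(1).$$

Fix $\varepsilon>0$ and let $T=\{t:\operatorname{res}(v_t)>2\varepsilon\}$. For large $t\in T$ we have $|\delta_t|\ge\varepsilon\alpha_t$, and hence

$$\varepsilon^2\alpha_t\le\varepsilon|\delta_t|\le|\delta_t|^2/\alpha_t.$$

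By (12), both $\sum_{t\in T}\alpha_t$ and $\sum_{t\in T}|\delta_t|$ are finite. Since $\sum_t\alpha_t=\infty$, every $t$ has a first index $t'\ge t$ outside $T$. Moreover,

$$|v_t-v_{t'}|\le\sum_{j\in T,\ j\ge t}|\delta_j|\to0.$$

Thus $\limsup\operatorname{res}(v_t)\le2\varepsilon$. As $\varepsilon$ was arbitrary, $\operatorname{res}(v_t)\to0$.

Steps 1 and 2 give $u_t-v_t\to0$ and $\bar h_a(u_t,\theta_t)-\nabla F(v_t)\to0$. The second assertion follows by nonexpansiveness.

Every limit point $u$ of $(u_t)$ has $\operatorname{res}(u)=0$. If the projection is inactive there, then $\nabla F(u)=0$. Compactness of $U$ gives the last assertion. □

### C.4 Matching the Additive Constant

The source also describes its normalization as matching constants. In that convention, a task direction $\mathbf e$ with $\langle\mathbf e,\psi_K\rangle$ constant is retained. Each $\theta\in\Theta$ is compared with an equilibrium $\theta^*\in\Theta$ that has the same component along $\mathbf e$.

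The proof covers this convention as well. A shift along $\mathbf e$ changes neither $\pi_p$ nor $\bar h_c$. It also leaves $\bar h_a$ unchanged, because the score has mean zero. We may therefore delete the $\mathbf e$-component from every critic difference, including the one in $\mathcal E$.

Only the projection inequality in Lemma 4 needs another check. Work in the task block, let $\theta^+$ be the projection of $\theta$, and match $\theta^*$ to $\theta^+$. Then

$$\langle\theta-\theta^+,\theta^*-\theta^+\rangle\le0.$$

The second vector is orthogonal to $\mathbf e$, so this inequality persists after the $\mathbf e$-components are deleted. Expanding the square shows that, modulo $\mathbf e$, the point $\theta^+$ is no farther from $\theta^*$ than $\theta$ is. The rest of the proof is unchanged.
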